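# The Value of Advance Notice for Nudging under Intermittent Social Influence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of repeated decision-making of Ravazzi, Breschi, Frasca, Dabbene and Tanelli, the $n$ agents of a network imitate their neighbors only at random times, which occur with frequency $\alpha\in(0,1)$. We ask how much a policymaker with a per-step budget gains by knowing these times in advance. We fix $\alpha$ and assume that the cost of the choices is additive over agents, that effort is penalized by $r\|u\|_2^2$ with $r\ge0$, and that splitting the budget uniformly is feasible. Feedback then has no long-run advantage over the best constant policy. Advance notice can instead multiply the achievable cost reduction by $n^{1/p+o(1)}$, and never by more than $O(n^{1/p})$, where $p=p(\alpha)>2$ is given by a scalar critical-moment condition. For $r=0$ we prove two further sharp results. With $h$ steps of notice, the largest factor over all networks is $\Theta(\chi^h)$ for an explicit $\chi(\alpha)<3/2$. When all agents are equally susceptible, the largest factor is asymptotic to $\frac{\alpha}{-\ln(1-\alpha)}\ln n$.

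## 1 Introduction

A commuter decides every morning whether to take a shared bike, but discusses this choice with colleagues only occasionally. A discount offered on the eve of such a discussion may spread through the whole office. Offered a week earlier, it may be forgotten before anyone hears of it.

Ravazzi et al. [1] describe this separation of time scales with a Friedkin–Johnsen model [2] in which one coin toss per step decides whether social imitation takes place. They design a constant nudging policy and a receding-horizon one, and both use the coin only through its bias $\alpha$. Many occasions for interaction, such as office days or assemblies, are nonetheless announced beforehand. This raises the question studied here: *how much more can be achieved by knowing when people will meet, rather than only how often?*

The budget in [1] cannot be carried over between steps, so notice does not let the policymaker save resources for good days. Under a binding budget, it helps by revealing whom to target. Since all agents share the same calendar, one might expect little benefit. We show that the benefit can be polynomial in the size of the population.

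**Contribution.** Let $W_h$ be the largest long-run cost reduction achievable with $h$ steps of notice. We fix $\alpha\in(0,1)$, take a diagonal weight on the choices and a weight $rI$ on the effort, and assume that the uniform policy is feasible. We prove the following.

1. The best constant policy attains $W_0$, even if the hidden inclinations are observed (Proposition 1).
2. For every $r\ge 0$, $W_\infty/W_0=O(n^{1/p})$. Some networks match this bound up to a factor $(\ln n)^{3/(2p)}$, with $r=0$ or small and only $O(\ln^2n)$ steps of notice (Theorem 1).
3. For $r=0$, the supremum of $W_h/W_0$ over networks of all sizes is $\Theta(\chi^h)$ (Theorem 2).
4. For $r=0$ and equal susceptibilities, the supremum of $W_\infty/W_0$ is logarithmic in $n$, with an exact leading constant (Theorem 3).

**Outline.** Section 2 introduces the model and discusses earlier work. Section 3 derives the optimal policies. Sections 4, 5 and 6 treat full notice, limited notice and homogeneous populations. Section 7 reports numerical values of the constants, and Section 8 concludes.

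**Notation and useful facts.** We write $z_+=\max\{z,0\}$ and set $0^0=1$. Constants denoted by $C$, or implicit in $\lesssim$ and $\gtrsim$, depend only on $\alpha$. A geometric variable with parameter $a$ takes the value $g\ge1$ with probability $a(1-a)^{g-1}$, and $G$ denotes one with parameter $\alpha$. We use three standard facts [3].

- **(F1)** Ville's inequality: a nonnegative supermartingale satisfies $\mathbb P(\sup_iM_i>x)\le\mathbb E[M_0]/x$.
- **(F2)** Doob's inequality: a nonnegative martingale, with $M^*=\max_{i\le m}M_i$, satisfies $x\,\mathbb P(M^*\ge x)\le\mathbb E[M_m;\,M^*\ge x]$.
- **(F3)** By the local limit theorem, for fixed $a\in(0,1)$ and large $k$, a sum of $k$ independent geometric variables with parameter $a$ equals $\lceil k/a\rceil$ with probability of order $k^{-1/2}$.

## 2 A model for nudging with advance notice

There are $n$ agents, a row-stochastic influence matrix $P$, and susceptibilities $\Lambda=\operatorname{diag}(\lambda_v)$ with $\lambda_v\in[0,1]$. The *calendar* $\xi(0),\xi(1),\dots$ is an i.i.d. Bernoulli sequence with mean $\alpha\in(0,1)$. A time with $\xi(t)=1$ is a *meeting*. As in [1], the hidden inclinations start from a fixed $x(0)\in[0,1]^n$ and obey

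$$x(t+1)=A(t)x(t)+(I-\Lambda)\big(\eta^0+\eta^{\rm nc}(t)+u(t)\big),\qquad A(t)=\Lambda P^{\xi(t)}. \tag{1}$$

Here $\eta^0$ is the bias and $\eta^{\rm nc}(t)$ is a disturbance. Given a budget $\beta>0$, the control belongs to

$$\mathcal U=\{u:\ 0\le u\le\bar u,\ \mathbf 1^\top u\le\beta\}.$$

**Assumption 1 (Disturbances and choices).** The disturbances are i.i.d., centered and independent of the calendar, and $\eta^0+\eta^{\rm nc}(t)+u\in[0,1]^n$ for all $u\in\mathcal U$. The choice $y_v(t)\in\{0,1\}$ is drawn with mean $x_v(t)$, using fresh independent randomness.

**Assumption 2 (Network topology).** In the graph of $P$, every agent has a path to an agent with $\lambda_v<1$.

As shown in [1], the matrix $\bar A=\mathbb E[A(t)]$ is then Schur stable. We use the stage cost of [1], averaged over time:

$$\mathcal J=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\big[\|\mathbf 1-y(t)\|_Q^2+\|u(t)\|_R^2\big].$$

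**Assumption 3 (Weights and budget).** We have $Q=\operatorname{diag}(q)$ with $q>0$, $R=rI$ with $r\ge0$, and $\bar u_v\ge\beta/n$ for all $v$.

This covers the weights $Q=I$, $R=rI$ used in the experiments of [1]. The last condition says that the uniform policy is feasible. An *instance* is a system satisfying Assumptions 1–3. By rescaling the cost, we take $\mathbf 1^\top q=n$.

**Definition 1 (Notice and gain).** A policy has *notice* $h\in\{0,1,\dots,\infty\}$ if $u(t)\in\mathcal U$ depends only on the calendar up to time $t+h$, on the inclinations, choices and disturbances up to time $t$, and on independent randomization. The *gain* $W_h$ is the cost of $u\equiv0$ minus the infimum of $\mathcal J$ over such policies.

All our lower bounds use *basic instances*, those with $Q=I$, $r=0$ and $\bar u_v\ge\beta$ for all $v$.

### 2.1 Novelty and relation to earlier work

The model comes from [1] and its precursor [4]. Related predictive designs appear in [5, 6]. To our knowledge, notice of the interaction times has not been studied for these dynamics.

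Bounds on $W_\infty/W_0$ are prophet inequalities. For $n$ arbitrarily dependent nonnegative rewards, the sharp factor is $n$ [7]. The closest work is by Merlis, Baudry and Perchet [8], who compare policies with and without reward lookahead in Markov decision processes. When actions do not affect transitions, their worst-case factor is the number of actions. For our basic instances, such general arguments give the bound $n$, and counting calendars gives $2^h$. We replace these bounds by the correct growth rates, $n^{1/p}$ and $\chi^h$.

Preview and clairvoyant benchmarks are well studied in linear-quadratic control, both for switching modes [9] and for disturbances [10, 11]. Those results concern quadratic state costs without a budget. For epidemic spreading on temporal networks, the benefit of knowing the contact sequence has been measured numerically [12].

Several of our tools are borrowed. The absorbing-walk reading of the Friedkin–Johnsen equilibrium is standard [13]. Obtaining a power tail from a critical moment is the Cramér–Kesten–Goldie mechanism [14]. The sum of maximal likelihoods in Section 5 is Shtarkov's [15], and its role in bounding the value of information is known from maximal leakage [16]. Section 6 uses a maximal inequality of Harremoës [17].

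### 2.2 An illustrative scenario

Take a basic instance with two leaders, who have $\lambda_v=0$, and let everyone else have $\lambda_v=1$. The first leader is followed directly by $m$ agents. The second is followed by one intermediary, who is followed by $m-1$ agents. On average the leaders are equally influential.

A nudge to a leader spreads only if the next step is a meeting. The first audience then holds it until the second meeting, while the second audience holds it from the second meeting to the third. Knowing the calendar, the policymaker selects the longer of these two intervals. If $G_1,G_2$ are their lengths, Proposition 1 below gives

$$\frac{W_\infty}{W_0}\longrightarrow\alpha\,\mathbb E\max\{G_1,G_2\}=2-\frac1{2-\alpha}\qquad(m\to\infty).$$

Different parts of a network can thus respond to different features of one common calendar.

## 3 Asymptotic analysis

The total effect of the nudges given at time $t$ is described by the random *influence vector*

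$$c(t)^\top=q^\top\sum_{k\ge0}A(t+k)\cdots A(t+1)\,(I-\Lambda), \tag{2}$$

where the empty product is $I$. Its mean is $\bar c^\top=q^\top(I-\bar A)^{-1}(I-\Lambda)$. Since $(I-\bar A)\mathbf 1=(I-\Lambda)\mathbf 1$, we have $\mathbf 1^\top\bar c=n$. Define

$$c^h(t)=\mathbb E[c(t)\mid\xi(t+1),\dots,\xi(t+h)],\qquad f(z)=\max_{u\in\mathcal U}\big(z^\top u-r\|u\|_2^2\big).$$

We omit the time argument when $t=0$.

**Policy 1 (Calendar-based policy).** At time $t$, apply a maximizer in the definition of $f(c^h(t))$, breaking ties by a fixed measurable rule.

**Proposition 1 (Optimal gain).** *In every instance, Policy 1 is optimal among policies with notice $h$, and $W_h=\mathbb E f(c^h)$. In particular, $W_0=f(\bar c)>0$ is attained by a constant policy.*

*Proof.* Since the choices are binary and $Q$ is diagonal, $\mathbb E\|\mathbf 1-y(t)\|_Q^2=n-q^\top\mathbb E[x(t)]$. By linearity of (1), the expected saving over $T$ steps relative to $u\equiv0$ is

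$$\sum_{t<T}\mathbb E\big[c(t)^\top u(t)-r\|u(t)\|_2^2\big]-\varepsilon_T,$$

where $\varepsilon_T$ collects the effects that fall beyond the horizon. Because $0\le u(t)\le\beta\mathbf 1$,

$$0\le\varepsilon_T\le\beta\sum_{k\ge0}(k+1)\,q^\top\bar A^k\mathbf 1<\infty.$$

The calendar after time $t+h$ is independent of the information available at time $t$. We may therefore replace $c(t)$ by $c^h(t)$ in each expectation. Each term is then at most $\mathbb Ef(c^h)$, with equality under Policy 1. The average cost of $u\equiv0$ converges because $\bar A$ is Schur stable, so the formula follows. A small uniform control shows that $f(\bar c)>0$. ∎

**Remark 1 (Feedback affects only the transient).** For $h=0$, Policy 1 is the model-based constant policy of [1]. The proof shows that a policy without notice can improve on its total cost only by an amount bounded independently of the horizon.

For basic instances, Proposition 1 reads

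$$\frac{W_h}{W_0}=\frac{\mathbb E\max_vc_v^h}{\max_v\bar c_v}. \tag{3}$$

We next expand $c$ over paths. Let the meetings after time $0$ occur at times $G_0,\ G_0+G_1,\dots$. The *gaps* $G_i$ are independent copies of $G$. Put

$$a(\lambda)=1-(1-\alpha)\lambda,\qquad\rho(\lambda)=\mathbb E[\lambda^G]=\frac{\alpha\lambda}{a(\lambda)},$$

$$X_\lambda(g)=\frac{a(\lambda)}{\alpha}\lambda^{g-1},\qquad Z_\lambda(g)=a(\lambda)(1+\lambda+\dots+\lambda^{g-1}).$$

Both $X_\lambda(G)$ and $Z_\lambda(G)$ have mean one, and $X_\lambda(g)\le1/\alpha$ and $Z_\lambda(g)\le g$. Reweighting the law of $G$ by $X_\lambda$ gives the geometric law with parameter $a(\lambda)\in[\alpha,1]$.

**Lemma 1 (Path expansion).** *For a sequence of agents $\pi=(v_0,\dots,v_j)$, $j\ge0$, let*

$$w_\pi=q_{v_j}\big(1-\rho(\lambda_{v_0})\big)\prod_{i=1}^j\rho(\lambda_{v_i})P_{v_iv_{i-1}},\qquad L_\pi=Z_{\lambda_{v_j}}(G_j)\prod_{i=0}^{j-1}X_{\lambda_{v_i}}(G_i).$$

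*Then $c_v=\sum_{\pi:\,v_0=v}w_\pi L_\pi$ and $\bar c_v=\sum_{\pi:\,v_0=v}w_\pi$.*

*Proof.* Group the terms of (2) by the number $j$ of meetings in $\{1,\dots,k\}$. For $j=0$, the products $A(k)\cdots A(1)$ are $\Lambda^k$ with $0\le k<G_0$. For $j\ge1$, they are

$$\Lambda^lP\Lambda^{G_{j-1}}P\cdots\Lambda^{G_1}P\Lambda^{G_0-1},\qquad1\le l\le G_j.$$

Expand the matrix products and use the following identities, in which $\rho=\rho(\lambda)$:

$$1-\lambda^g=(1-\rho)Z_\lambda(g),\qquad(1-\lambda)\lambda^{g-1}=\alpha(1-\rho)X_\lambda(g),$$

$$\lambda^g=\rho X_\lambda(g),\qquad\lambda+\dots+\lambda^g=\frac\rho\alpha Z_\lambda(g).$$

This gives the first formula. The second follows from $\mathbb E[L_\pi]=1$. ∎

**Remark 2 (Mean influence as retained mass).** Let each agent $v$ start with mass $q_v$. Of all the mass that visits it, including its own, $v$ retains the fraction $1-\rho(\lambda_v)$ and forwards the rest according to row $v$ of $P$. By Lemma 1, $\bar c_v$ is the total mass that $v$ retains.

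## 4 Policies with full notice: a sharp exponent

The exponent depends on how much fluctuation an agent can create relative to the mass it forwards. For $s\ge2$, define

$$\phi_s(\lambda)=\rho(\lambda)\,\mathbb E[X_\lambda(G)^s]=\frac{\lambda\,\alpha^{2-s}a(\lambda)^{s-1}}{a(\lambda^s)}.$$

For $\lambda>0$ this equals $\rho(\lambda^s)/\rho(\lambda)^{s-1}$.

**Lemma 2 (Critical moment).** *There is a largest $p=p(\alpha)$ such that $\phi_p\le1$ on $[0,1]$. It satisfies $p\ge2+\alpha/(1-\alpha)$, and $\phi_p(\lambda_*)=1$ for some $\lambda_*\in(0,1)$. Moreover, $p\to2$ as $\alpha\to0$.*

*Proof.* Since $a(\lambda^s)\ge a(\lambda)$,

$$\phi_s(\lambda)\le\lambda\Big(\frac{a(\lambda)}\alpha\Big)^{s-2}\le\exp\Big\{(1-\lambda)\Big[(s-2)\frac{1-\alpha}\alpha-1\Big]\Big\}.$$

Thus $\phi_s\le1$ for $s=2+\alpha/(1-\alpha)$. On the other hand,

$$\phi_s(1/2)\ge\frac\alpha2\Big(\frac{1+\alpha}{2\alpha}\Big)^{s-1},$$

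which tends to infinity with $s$. By continuity, $p$ exists. The last bound also gives $1\ge\frac14(2\alpha)^{2-p}$, so $p\to2$ as $\alpha\to0$.

We have $\phi_s(0)=0$, $\phi_s(1)=1$ and $\phi_s'(1)=\rho'(1)=1/\alpha$. Hence $H(s,\lambda)=(1-\phi_s(\lambda))/(1-\lambda)$ extends continuously to $[2,\infty)\times[0,1]$, and it is positive at $\lambda=0$ and $\lambda=1$. Maximality of $p$ forces $\min_\lambda H(p,\lambda)=0$. This minimum must be attained at an interior point $\lambda_*$. ∎

The next estimate holds at the critical exponent itself, uniformly over networks and susceptibilities.

**Lemma 3 (Excess influence).** *Let $K=\alpha^{1-p}\,\mathbb E[G^p]$. In every instance and for every $s>0$,*

$$\sum_v\mathbb E\,(c_v-s\bar c_v)_+\le Kn\,s^{1-p}.$$

*Proof.* The numbers $w_\pi/n$ sum to one. Let $\tilde{\mathbb P}$ be the law under which $\pi$ is drawn with these probabilities and, given $\pi$, the gaps are reweighted by $L_\pi$. By Lemma 1,

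$$\sum_v\mathbb E(c_v-s\bar c_v)_+\le\sum_\pi w_\pi\,\mathbb E[L_\pi;\,L_\pi>s]=n\,\tilde{\mathbb P}(L_\pi>s).$$

Under $\tilde{\mathbb P}$, the path read from $v_j$ to $v_0$ is a Markov chain with initial law $q/n$. At $v$ it stops with probability $1-\rho(\lambda_v)$, and otherwise it moves according to $P$. Given the path, the gaps are independent, and each is reweighted by its own factor in $L_\pi$. We can therefore generate each gap when the chain makes the corresponding visit.

Let $M_0$ be the factor $Z$ of the starting agent. For $i\ge1$, if the chain makes an $i$-th move and does not stop at the agent $v$ it reaches, let $M_i$ be $M_{i-1}$ times the factor $X_{\lambda_v}$ of that visit. Otherwise let $M_i=0$. Given the past and a move to $v$, the conditional mean of $M_i^{p-1}$ is

$$M_{i-1}^{p-1}\,\rho(\lambda_v)\,\mathbb E[X_{\lambda_v}(G)^p]=M_{i-1}^{p-1}\,\phi_p(\lambda_v)\le M_{i-1}^{p-1}.$$

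So $M_i^{p-1}$ is a nonnegative supermartingale. Its initial mean is at most $\mathbb E[G^p]$, because $Z_\lambda(g)\le g$.

If $j=0$, then $L_\pi=M_0$. If $j\ge1$, then $L_\pi$ is $M_{j-1}$ times one factor $X\le1/\alpha$. In both cases $L_\pi\le\alpha^{-1}\sup_iM_i$, and (F1) gives $\tilde{\mathbb P}(L_\pi>s)\le\mathbb E[G^p](\alpha s)^{1-p}$. ∎

For the lower bounds we use disjoint unions of *branches*. A branch consists of layers $0,\dots,m+1$. Layer $0$ is a single *seed*, with susceptibility $0$ and a self-loop. Every agent in layer $i\ge1$ gives equal weights to the agents in layer $i-1$. The agents in layer $i\in\{1,\dots,m\}$ share a susceptibility $\ell_i>0$. Layer $m+1$ is the *audience*, and has susceptibility $1$.

Such networks satisfy Assumption 2. For $Q=I$, keeping only the paths between the seed and the audience in Lemma 1 gives

$$c_{\rm seed}\ge|\text{audience}|\cdot\mathbb 1\{G_0=1\}\cdot G_{m+1}\prod_{i=1}^m\ell_i^{G_i}. \tag{4}$$

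**Theorem 1 (Value of full notice).** *Fix $\alpha\in(0,1)$. For all $n\ge n_0(\alpha)$, the following hold.*

*i) Every instance with $n$ agents satisfies $W_\infty\le6(Kn)^{1/p}\,W_0$.*

*ii) There are a basic instance with $n$ agents and a notice $h\le C\ln^2n$ such that*

$$W_\infty\ge W_h\ge\frac1C\Big(\frac n{(\ln n)^{3/2}}\Big)^{1/p}W_0.$$

*Proof of i).* Let $S=(Kn)^{1/p}\ge1$ and split $c=d+e$, where $d_v=\min\{c_v,S\bar c_v\}$. Agents with $\bar c_v=0$ have $c_v=0$ almost surely. We give them zero control and omit them from the quotients below.

The function $f$ is convex. Also $f(2z)\le4f(z)$, because $u/2\in\mathcal U$ whenever $u\in\mathcal U$. Hence $f(c)\le2f(d)+2f(e)$, and it suffices to prove

$$\mathbb Ef(d)\le SW_0,\qquad\mathbb Ef(e)\le2SW_0.$$

For the first bound, let the random vector $u$ attain $f(d)$, and put $\tilde u_v=\mathbb E[d_vu_v]/(S\bar c_v)$. Then $0\le\tilde u\le\mathbb E[u]$, so $\tilde u\in\mathcal U$. Since $\mathbb E[d_v^2]\le S\bar c_v^2$, the Cauchy–Schwarz inequality gives $S\tilde u_v^2\le\mathbb E[u_v^2]$. Therefore

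$$\mathbb Ef(d)\le S\big(\bar c^\top\tilde u-r\|\tilde u\|_2^2\big)\le SW_0.$$

For the second bound we distinguish two cases.

*Case $r\beta\le n/2$.* The uniform policy gives $W_0\ge\beta-r\beta^2/n\ge\beta/2$. By Lemma 3,

$$\mathbb Ef(e)\le\beta\sum_v\mathbb E[e_v]\le\beta KnS^{1-p}=\beta S\le2SW_0.$$

*Case $r\beta>n/2$.* The control $\mathbf 1/(2r)$ is feasible, so $W_0\ge n/(4r)$. Integrating Lemma 3 gives

$$\sum_v\frac{\mathbb E[e_v^2]}{\bar c_v}=2\int_S^\infty\sum_v\mathbb E(c_v-s\bar c_v)_+\,ds\le\frac{2S^2}{p-2}.$$

Let $u$ attain $f(e)$. Then $u_v\le e_v/(2r)$, since otherwise decreasing $u_v$ would improve the objective. Put $\tilde u_v=\mathbb E[e_vu_v]/(S\bar c_v)$, which lies in $[0,\bar u_v]$. Because $p>2$, for $n\ge n_0(\alpha)$ we have

$$\mathbf 1^\top\tilde u\le\frac S{r(p-2)}\le\frac{\sqrt n}{2r}\le\beta.$$

Thus $\tilde u\in\mathcal U$ and $r\|\tilde u\|_2^2\le n/(4r)\le W_0$. It follows that

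$$\mathbb Ef(e)\le S\,\bar c^\top\tilde u\le S\big(W_0+r\|\tilde u\|_2^2\big)\le2SW_0.\qquad∎$$

*Proof of ii).* We build many branches, each of which transmits a nudge well when its own set of $k$ gaps is unusually short. Write $\lambda=\lambda_*$ and $\rho=\rho(\lambda_*)$, so that $\rho(\lambda^p)=\rho^{p-1}$. For large $k$, set

$$t_k=\Big\lceil\frac k{a(\lambda^p)}\Big\rceil,\qquad Y_k=\lambda^{t_k}\rho^{-k},\qquad\tau=\mathbb P(G_1+\dots+G_k\le t_k),\qquad N=\lceil1/\tau\rceil.$$

*Step 1: the number of branches.* Reweighting each of the $k$ gaps by $X_{\lambda^p}$ and applying (F3) gives

$$\tau\gtrsim k^{-1/2}\rho(\lambda^p)^k\lambda^{-pt_k}=k^{-1/2}\rho^{-k}Y_k^{-p}.$$

Hence

$$N\lesssim k^{1/2}\rho^kY_k^p. \tag{5}$$

*Step 2: the sets of gaps.* Let $m=k^2$ and divide $\{1,\dots,m\}$ into $k$ consecutive blocks of length $k$. Form independent random sets $B_1,\dots,B_N$, each containing one uniformly chosen element of every block. The event $E_B=\{\sum_{i\in B}G_i\le t_k\}$ has probability $\tau$.

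Suppose that $|B\cap B'|=o$. Then $E_{B'}$ implies the event $F=\{\sum_{i\in B'\setminus B}G_i\le t_k-o\}$, which is independent of $E_B$. Conversely, $E_{B'}$ holds if $F$ holds and the $o$ shared gaps equal one, so $\alpha^o\,\mathbb P(F)\le\tau$. Thus

$$\mathbb P(E_B\cap E_{B'})\le\tau^2\alpha^{-o}.$$

For two independent random sets, $o$ is binomial with parameters $k$ and $1/k$, so $\mathbb E[\alpha^{-o}]\le e^{1/\alpha}$. The second moment inequality for the number of events that occur gives

$$\mathbb P\Big(\bigcup_iE_{B_i}\Big)\ge\frac{(N\tau)^2}{N\tau+e^{1/\alpha}(N\tau)^2}\ge\frac1{1+e^{1/\alpha}}=:2\delta. \tag{6}$$

This probability is an average over the sets. We fix a choice of sets for which it is at least $2\delta$.

*Step 3: the network.* For each $B\in\{B_1,\dots,B_N\}$, build a branch with $m$ intermediate layers as follows.

- If $i$ is the $l$-th smallest element of $B$, layer $i$ is *test layer* $l$. It has $\lceil\rho^{-l}\rceil$ agents with susceptibility $\lambda$.
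- Every other intermediate layer is a single *relay* with susceptibility $1$.
- The audience has $\lceil k\rho^{-k}\rceil$ agents.

A branch has $\lesssim k\rho^{-k}$ agents. By (5), the whole network has at most $n_k:=C_1k^{3/2}Y_k^p$ agents, for some $C_1=C_1(\alpha)$.

We bound the mean influences using Remark 2, counting the seed as test layer $0$. Relays and audiences retain no mass, and each run of consecutive relays has fewer than $2k$ agents. The mass that visits test layer $l$ is therefore at most

$$\lceil k\rho^{-k}\rceil\rho^{k-l}+\sum_{l'=l}^k\big(\lceil\rho^{-l'}\rceil+2k\big)\rho^{l'-l}\lesssim k\rho^{-l}.$$

It is shared equally within the layer, so $\max_v\bar c_v\lesssim k$.

*Step 4: the gain.* Take $h=1+\lceil m/(\alpha\delta)\rceil$. By Markov's inequality, $G_1+\dots+G_m\le h-1$ fails with probability at most $\delta$. The events

$$\{G_0=1\}\cap\{G_1+\dots+G_m\le h-1\}\cap E_{B_i},\qquad1\le i\le N,$$

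are determined by $\xi(1),\dots,\xi(h)$. By (6), their union has probability at least $\alpha\delta$. On the $i$-th event, (4) shows that the corresponding seed $v$ has $c_v^h\ge kY_k$. Hence (3) gives $W_h/W_0\gtrsim Y_k$.

Finally, $n_k\ge\rho^{-k}$, since $n_k$ bounds the size of an audience. Given a large $n$, let $k$ be the largest integer with $n_k\le n$. Then $k\lesssim\ln n$, so $h\lesssim\ln^2n$. Since $Y_{k+1}\le Y_k/\rho$, we also have

$$n<n_{k+1}\lesssim k^{3/2}Y_k^p,$$

which is the required lower bound on $Y_k$. Complete the network to $n$ agents by adding isolated agents with susceptibility $0$. Each has influence $1$, so the estimates are unchanged. ∎

**Remark 3 (Positive effort weights).** Replacing $r=0$ by $r>0$ changes each $W_h$ by at most $r\beta^2$. Part ii) therefore also holds with a sufficiently small positive definite $R$, as required in [1].

## 5 Policies with limited notice: the value of one more step

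We now bound the notice and leave the network size free. Define

$$\sigma_g=\max_{a\in[\alpha,1]}a(1-a)^{g-1},$$

and let $\chi=\chi(\alpha)$ be the solution of

$$\sum_{g\ge1}\sigma_g\,\chi^{-g}=1. \tag{7}$$

We have $\sigma_1=1$, $0<\sigma_2\le1/4$ and $\sigma_{g+d}\le(1-\alpha)^d\sigma_g$. The sum in (7) is thus finite and greater than one at $\chi=1$, and smaller than one at $\chi=3/2$. So $\chi$ is well defined and $1<\chi<3/2$. For $\alpha\ge1/2$ and $g\ge2$, the maximum defining $\sigma_g$ is attained at $a=\alpha$, which gives

$$\chi=1+\tfrac12\big(\sqrt{\alpha(4-3\alpha)}-\alpha\big)\qquad(\alpha\ge1/2).$$

**Theorem 2 (Value of limited notice).** *For every finite $h\ge1$,*

$$\chi^{h-1}\le\sup\frac{W_h}{W_0}\le\frac{\chi^{h+1}}{\alpha(\chi-1)},$$

*where the supremum is over instances of all sizes with $r=0$. The lower bound already holds over basic instances.*

*Proof.* Let $\Sigma_t$ be the sum of $\sigma_{g_1}\cdots\sigma_{g_i}$ over all compositions $t=g_1+\dots+g_i$, with $\Sigma_0=1$. Consider the renewal process with increment law $\sigma_g\chi^{-g}$. It has a renewal at $t$ with probability $\Sigma_t\chi^{-t}$, and an increment exceeds $d$ with probability at most $((1-\alpha)/\chi)^d$. The first fact, and a decomposition by the last renewal up to time $h-1$, give

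$$\Sigma_t\le\chi^t,\qquad\sum_{t=0}^{h-1}\Sigma_t(1-\alpha)^{h-1-t}\ge\chi^{h-1}. \tag{8}$$

*Upper bound.* Identify a word $\omega\in\{0,1\}^h$ with the event $(\xi(1),\dots,\xi(h))=\omega$, and let $\mathbb P_\pi(\omega)=\mathbb E[L_\pi;\omega]$. By Lemma 1, $\mathbb P(\omega)\,c_v^h(\omega)\le\bar c_v\sup_\pi\mathbb P_\pi(\omega)$. For $r=0$ the function $f$ is monotone and positively homogeneous, so

$$\frac{W_h}{W_0}\le\sum_\omega\sup_\pi\mathbb P_\pi(\omega).$$

For a word $\omega'$ of any length, put $\nu(\omega')=\mathbb E[G_0;\omega']$. Over the words of a given length, $\nu$ sums to $1/\alpha$. Let $\omega$ have its ones at $t_1<\dots<t_J$, set $t_0=0$, and define

$$b_i(\omega)=\nu(\omega_{t_i+1}\cdots\omega_h)\prod_{l=1}^i\sigma_{t_l-t_{l-1}},\qquad0\le i\le J.$$

Take $\pi=(v_0,\dots,v_j)$. After reweighting by $L_\pi$, the first $j$ gaps are geometric with parameters in $[\alpha,1]$. The next gap has density at most $G_j$ relative to its original law, and the others are unchanged.

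If $j\le J$, this gives $\mathbb P_\pi(\omega)\le b_j(\omega)$. If $j>J$, the final run of zeros has probability at most $(1-\alpha)^{h-t_J}$, which is at most its $\nu$-weight, and so $\mathbb P_\pi(\omega)\le b_J(\omega)$. Grouping the terms by the value $t=t_i$ and using (8),

$$\sum_\omega\sup_\pi\mathbb P_\pi(\omega)\le\sum_\omega\sum_ib_i(\omega)=\frac1\alpha\sum_{t=0}^h\Sigma_t\le\frac{\chi^{h+1}}{\alpha(\chi-1)}.$$

*Lower bound.* Consider each word $\omega$ with $\omega_1=1$. After its first symbol, let it have completed gaps $g_1,\dots,g_m$, followed by $d$ zeros. Associate with it a branch with $m$ intermediate layers of $D$ agents each, susceptibilities $\ell_1,\dots,\ell_m\in(0,1]$, and an audience of size $\lceil B/\prod_i\rho(\ell_i)\rceil$.

Fix $D\ge1/\prod_i\rho(\ell_i)$ for all of these finitely many branches, and let $B\to\infty$. By Remark 2, $\max_v\bar c_v\le B+o(B)$. Since $\mathbb E[G_{m+1}\mid\omega]\ge1/\alpha$, inequality (4) shows that the seed associated with $\omega$ satisfies

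$$\mathbb P(\omega)\,c^h_{\rm seed}(\omega)\ge B(1-\alpha)^d\prod_{i=1}^ma(\ell_i)\big(1-a(\ell_i)\big)^{g_i-1}.$$

As $\ell_i$ ranges over $(0,1]$, the parameter $a(\ell_i)$ ranges over $[\alpha,1)$. Each factor can therefore be chosen arbitrarily close to $\sigma_{g_i}$. Summing over $\omega$ in (3) and applying the second inequality in (8) completes the proof. ∎

**Remark 4 (How far to look ahead).** For $r=0$, a factor $n^\epsilon$ requires notice at least $\epsilon\ln n/\ln\chi-C$. By Theorem 1, notice $O(\ln^2n)$ suffices to reach the largest possible exponent.

## 6 Homogeneous populations: a logarithmic law

The networks in Theorem 1 use three susceptibilities, namely $0$, $\lambda_*$ and $1$. With a single susceptibility and $r=0$, polynomial gains are impossible. Let

$$b=\ln\frac1{1-\alpha},\qquad\kappa=\frac\alpha b.$$

**Theorem 3 (Equal susceptibilities).** *Let $\Pi_n$ be the supremum of $W_\infty/W_0$ over instances with $n$ agents, $r=0$ and $\Lambda=\lambda I$, where $\lambda\in[0,1)$ may depend on $n$. Then, as $n\to\infty$,*

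$$(1-o(1))\,\kappa\ln n\le\Pi_n\le\kappa\ln n+C.$$

*The lower bound already holds over basic instances.*

*Proof.* We begin with the upper bound. If $\lambda=0$, then $c$ is deterministic and the ratio is one. Otherwise put

$$\rho=\rho(\lambda),\qquad\theta=\ln(1/\rho),\qquad J=\lceil\ln n/\theta\rceil.$$

All paths of length $j$ have the same factor $L_\pi=M_jZ_j$, where $M_j=\prod_{i<j}X_\lambda(G_i)$ and $Z_j=Z_\lambda(G_j)$. Hence

$$c_v=\bar c_v\sum_{j\ge0}\mu_{vj}M_jZ_j,$$

with deterministic weights $\mu_{vj}\ge0$ and $\sum_j\mu_{vj}=1$. The sequence $M_j$ is a martingale with $M_0=1$, and $Z_j$ is independent of $M_j$.

*Step 1: truncation.* The variables $Z_\lambda(G)$ and $\alpha G$ have the same mean, and $Z_\lambda(g)/g$ is nonincreasing. Therefore $\mathbb E[Z_\lambda(G)-\alpha G;\,G>g]\le0$ for every $g$. Since $Z_\lambda$ is increasing, the event $\{Z_\lambda(G)>\alpha k\}$ is empty or of the form $\{G>g\}$. So, for every integer $k\ge0$,

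$$\mathbb E(Z_j-\alpha k)_+\le\alpha\,\mathbb E(G-k)_+=e^{-bk}.$$

Paths of length at least $J$ have total weight $n\rho^J\le1$. They contribute at most $\beta$ to $W_\infty$, and $\beta\le W_0$ by the uniform policy. For the other paths, use $Z_j\le\alpha k+(Z_j-\alpha k)_+$ and $\sum_{j<J}\max_v\mu_{vj}\le\min\{n,J\}$. With $M^*=\max_{j<J}M_j$, we obtain

$$\frac{W_\infty}{W_0}\le1+\alpha k\,\mathbb E[M^*]+\min\{n,J\}\,e^{-bk}. \tag{9}$$

*Step 2: the maximum of the martingale.* Let $\psi(t)=\ln(1-\alpha+\alpha e^t)$. Then $\psi(\theta)=\ln(1/\lambda)$ and $\psi'(\theta)=a(\lambda)$. On $[0,\theta]$ we have $\psi''=\psi'(1-\psi')\le(1-\alpha)\psi'(\theta)$. Thus

$$\mathbb E\big[X_\lambda(G)\ln X_\lambda(G)\big]=\theta-\frac{\psi(\theta)}{\psi'(\theta)}=\frac1{\psi'(\theta)}\int_0^\theta t\,\psi''(t)\,dt\le\Delta:=\frac{(1-\alpha)\theta^2}2.$$

Following [17], we integrate (F2) and then apply Jensen's inequality under the law reweighted by $M_{J-1}$:

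$$\mathbb E[M^*]-1\le\mathbb E[M_{J-1}\ln M^*]\le\mathbb E[M_{J-1}\ln M_{J-1}]+\ln\mathbb E[M^*].$$

Consequently,

$$\mathbb E[M^*]-1-\ln\mathbb E[M^*]\le(J-1)\Delta. \tag{10}$$

*Step 3: the case $\theta\le(\ln n)^{-3}$.* Since $J-1\le\ln n/\theta$, the right side of (10) is at most $(\ln n)^{-2}$. Hence $\mathbb E[M^*]\le1+C/\ln n$. Taking $k=\lceil\ln n/b\rceil$ in (9) gives the bound $\kappa\ln n+C$.

*Step 4: the case $\theta>(\ln n)^{-3}$.* We first show that, for every $\Delta>0$,

$$\min_{k\in\mathbb Z_{\ge0}}\big(\alpha k\Delta+e^{-bk}\big)\le\sqrt{2/e}\;\kappa\theta,\qquad\text{where }\theta=\sqrt{2e^b\Delta}. \tag{11}$$

The minimum is attained at the least $k\ge0$ with $e^{-bk}\le\Delta$. As a function of $\Delta$, it is affine between consecutive points $e^{-bk}$ and constant for $\Delta\ge1$. The right side is concave and increasing, so it suffices to check the points $\Delta=e^{-bk}$. There, with $z=b(k+1/\alpha)$,

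$$\frac{(1+\alpha k)e^{-bk}}{\kappa\theta}=\frac{ze^{-z/2}}{\sqrt2}\exp\Big(\frac b{2(e^b-1)}\Big)\le\frac{2/e}{\sqrt2}\,\sqrt e=\sqrt{2/e}.$$

This proves (11).

Combining (10) with $\ln x\le x/11+\ln11-1$ gives $\mathbb E[M^*]\le1.1(J-1)\Delta+3$. We insert the minimizer of (11) into (9). In the present case it satisfies $k\lesssim\ln\ln n$, so

$$\frac{W_\infty}{W_0}\le2+3\alpha k+1.1(J-1)\big(\alpha k\Delta+e^{-bk}\big)\le1.1\sqrt{2/e}\;\kappa\ln n+C\ln\ln n.$$

Since $1.1\sqrt{2/e}<0.95$, the upper bound follows.

*Step 5: the lower bound.* Choose $\lambda$ so that $\rho(\lambda)=1-6/n$, and let $N=\lfloor n/\ln n\rfloor$. Consider the following basic instance.

- An audience of $\lceil n/2\rceil$ agents gives all its weight to an agent $v_1$.
- For $j<N$, agent $v_j$ gives all its weight to $v_{j+1}$.
- Agent $v_N$ gives equal weights to the remaining agents, which have self-loops. For large $n$ there are at least $n/3$ of them.

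By Remark 2, each agent in the last group retains mass at most $3$. Every other agent retains at most $\frac6n(\lceil n/2\rceil+N)$. Hence $\max_v\bar c_v\le3+o(1)$.

Now use $1-\lambda=a(\lambda)(1-\rho)\ge6\alpha/n$ and $1-\lambda^g\ge(1-\lambda)g\lambda^g$. For $1\le j\le N$, the paths between $v_j$ and the audience give

$$c_{v_j}\ge\frac n2\,\lambda^{G_0+\dots+G_{j-1}}\big(1-\lambda^{G_j}\big)\ge3\alpha\,\lambda^{G_0+\dots+G_N}\,G_j.$$

The variable $\lambda^{G_0+\dots+G_N}\le1$ has mean $\rho^{N+1}\to1$, so it tends to one in probability. Also $\mathbb P(\max_{1\le j\le N}G_j\le g)=(1-e^{-bg})^N$, so $\max_jG_j/\ln n\to1/b$ in probability. Thus $\mathbb E\max_vc_v\ge(3-o(1))\kappa\ln n$, and (3) concludes the proof. ∎

## 7 Numerical values

The table gives rounded values of the three constants for the frequencies $\alpha<1$ used in [1]. They are computed from the defining equations and play no role in the proofs.

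| $\alpha$ | $p$ (Theorem 1) | $\chi$ (Theorem 2) | $\kappa$ (Theorem 3) |
|---|---|---|---|
| 0.25 | 3.17 | 1.36 | 0.87 |
| 0.50 | 4.36 | 1.31 | 0.72 |
| 0.75 | 7.31 | 1.20 | 0.54 |

For example, let $r=0$ and let meetings occur on half of the days. The largest value of the calendar then grows roughly as $n^{0.23}$ in a heterogeneous population, and as $0.72\ln n$ in a homogeneous one. By Lemma 2, the exponent $1/p$ tends to $1/2$ as meetings become rare, and to $0$ as they become certain.

## 8 Concluding remarks

For costs that are additive over agents, observing past behavior does not improve on a constant nudge in the long run. Knowing when the agents will interact can improve the cost reduction by a power of the population size, and we have determined the largest such power. When only the budget limits the policy, gains of this size require heterogeneous susceptibilities and at least logarithmic notice.

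These are extremal results, attained on specially built directed networks, and they do not predict the gain on a typical social graph. Three questions remain open: the exact logarithmic correction in Theorem 1, the analogues of Theorems 2 and 3 for $r>0$, and the case of non-diagonal $Q$, where the expected cost is no longer linear in the inclinations.
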